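# A Staggered Elimination Approach for Convex Bandits with Few Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic convex bandits admit regret $\widetilde O(\mathrm{poly}(d)\sqrt T)$, but existing algorithms collect feedback at least logarithmically many times. For finite-armed, linear, kernelized and Lipschitz bandits, $O(\log\log T)$ batches of feedback suffice. We determine the order of the batch complexity of convex bandits, using a new algorithm called Staggered Convex Elimination (SCE). We show that (i) in every fixed dimension $d$, the number of batches needed for regret $\widetilde O(\sqrt T)$ is asymptotically between $(d+1)\ln\ln T$ and $2(d+1)\ln\ln T$; (ii) regret $\widetilde O(d^9\sqrt T)$ is attainable with $(2d+5)\ln\ln T+O(d^2\ln 2d)$ batches; (iii) the minimax simple regret with $B$ batches has exponent $\frac12\big(1-(\frac d{d+2})^B\big)$ for all $d$ and $B$. The upper bounds need no smoothness, strong convexity or Lipschitz constant.

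## 1 Introduction

Many sequential decision problems have a convex loss that can only be observed through noisy evaluations. Examples include setting prices, doses and resource allocations. Feedback in these problems is often slow, so the learner commits to a batch of decisions and sees the outcomes together. This raises a basic question: how many batches are needed for $\sqrt T$-type regret in a convex bandit?

The usual method is elimination. The learner keeps a region that contains the optimum and on which every point has small regret, and shrinks it quickly. For convex losses, the two requirements conflict. Consider a shallow linear function plus the distance to an unknown convex body. The optimum lies at the foot of a steep wall. The convex hull of the points known to be good is safe, but it misses the optimum. An enlarged hull contains the optimum, but it crosses the wall. Within a batch, the learner cannot stop pulling a point that turns out to be bad. Testing the points beforehand at increasing accuracy takes about $\log\log T$ batches for *each* of the roughly $d\log\log T$ shrinking steps.

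We propose Staggered Convex Elimination (SCE) to remove this extra factor. While one shrinking step is carried out, SCE already tests the points that later steps might need. The number of such points grows with the look-ahead, but distant steps only need coarse tests, and the two effects can be balanced exactly. Our approach has three advantages:

- SCE attains $\widetilde O(\sqrt T)$ regret with about $2(d+1)\ln\ln T$ batches. We prove that half this number is necessary, even if batch sizes are chosen adaptively.
- The same look-ahead applies to a cutting-plane method. This makes the regret polynomial in $d$.
- With the preliminary tests switched off, SCE attains the optimal simple-regret exponent for every number of batches.

## 2 Related Works

**Convex Bandits:** Agarwal et al. (2013) obtained regret $\widetilde O(d^{16}\sqrt T)$ in the stochastic setting. The dependence on $d$ was improved by Lattimore and György (2021) and Fokkema et al. (2024), among others. These algorithms either update after every pull or make a bounded amount of progress per phase. Duchi, Ruan and Yun (2018) is the closest earlier work. They study the final optimization error of batched convex optimization, where exploration is free, and identify $d\log\log T$ as the relevant number of rounds. For Lipschitz convex losses and equal batch sizes, they prove a lower bound with the exponent in (iii). To our knowledge, a matching zeroth-order upper bound for this class was available only for $d=1$. Our lower bound adapts their idea of hiding the minimizer in nested balls.

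**Batched Bandits:** For finitely many arms, $\Theta(\log\log T)$ batches are necessary and sufficient for minimax regret (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019). Similar results hold for linear bandits (Ruan et al., 2021), kernelized bandits (Li and Scarlett, 2022; Ma et al., 2026) and Lipschitz bandits (Feng et al., 2022; Feng, 2026; Lyu and Huang, 2026). We use the technique of Feng et al. (2022, 2023), which ties the evaluation budget to the current resolution and lets the logarithm of the resolution converge geometrically. Running several lists of random points on different elimination schedules is also a feature of Hyperband (Li et al., 2018).

**Our contribution:** We know of no earlier algorithm with $\widetilde O(\sqrt T)$ cumulative regret and $o(\log T)$ batches for general convex losses in dimension $d\ge2$.

## 3 Preliminaries: Convex Bandits with Batched Feedback

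Throughout, $T\ge3$ is the horizon and $1\le B\le T$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.1 Convex Bandits Model

The arm set $\mathcal X\subset\mathbb R^d$ is a known convex body, that is, a compact convex set with nonempty interior.

**Assumption 1.** The loss $f:\mathcal X\to[0,1]$ is convex and continuous.

**Assumption 2.** Each pull of $x$ returns an independent sample from a fixed $1$-subgaussian distribution with mean $f(x)$.

Let $x^*$ be a minimizer, $f^*=f(x^*)$ and $\Delta(x)=f(x)-f^*$. If the learner pulls $x_1,\dots,x_T$, its regret is $R_T=\sum_t\Delta(x_t)$. If it recommends a point $\hat x$ at the end, its simple regret is $\Delta(\hat x)$.

### 3.2 Sublevel Sets and Geometric Facts

The sets $S(\varepsilon)=\{x\in\mathcal X:\Delta(x)\le\varepsilon\}$ are convex, and $S(1)=\mathcal X$. For $t\in(0,1]$, convexity gives

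$$x^*+t\,(S(\varepsilon)-x^*)\subset S(t\varepsilon),\qquad\text{so}\qquad \mathrm{vol}\,S(t\varepsilon)\ge t^d\,\mathrm{vol}\,S(\varepsilon).\tag{1}$$

We use three published results.

**Fact 1** (Rogers and Shephard, 1957). Every convex body $S\subset\mathbb R^d$ satisfies $\mathrm{vol}(S-S)\le4^d\,\mathrm{vol}\,S$.

**Fact 2** (Blumer et al., 1989). Take at least $Cp^{-1}(d\ln(2/p)+\ln(1/\delta))$ independent samples from a distribution on $\mathbb R^d$. With probability at least $1-\delta$, they meet every halfspace of probability at least $p$.

**Fact 3** (Grünbaum, 1960; Kannan et al., 1995; Bertsimas and Vempala, 2004). Let $W$ be an isotropic convex body, meaning that its uniform distribution has mean zero and identity covariance. Then $W$ contains the Euclidean unit ball and lies in the ball of radius $d+1$. For a unit vector $\nu$ and $t\ge0$, the set $\{x\in W:\langle\nu,x\rangle>t\}$ has at least a fraction $1/e-t$ of the volume of $W$.

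### 3.3 Batched Feedback

A $B$-batch algorithm uses a grid $0=t_0\le t_1\le\dots\le t_B=T$. At the start of batch $m$, it chooses $t_m$ and all pulls of that batch, using earlier observations and its own randomness. Our algorithms stop at time $T$ if a planned batch is too long. This can only lower their regret.

To *evaluate $x$ at accuracy $w\le1$* is to pull it $\lceil6w^{-2}\ln T\rceil\le7w^{-2}\ln T$ times and record the average $\hat f(x)$. Given the past, the error exceeds $w$ with probability at most $2T^{-3}$. Let $\mathcal E$ be the event that every completed evaluation has error at most its accuracy. At most $T$ evaluations are completed, so $\mathbb P(\mathcal E)\ge1-2T^{-2}$.

## 4 Algorithm

SCE takes resolutions $1=\varepsilon_0\ge\varepsilon_1\ge\dots\ge\varepsilon_J>0$ and keeps one list $L_j$ of random points for each $j\ge1$. List $L_j$ is due in batch $j$, when it produces a region $W_j$ approximating $S(\varepsilon_j)$. In each earlier batch $i$, the list is restricted to the current region, shortened, and screened at a level $h_{i,j}$. The levels satisfy

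$$\varepsilon_j\le h_{i,j}\le1,\qquad h_{0,j}=1,\qquad h_{j,j}=\varepsilon_j.$$

For a sufficiently large absolute constant $C_0$, set

$$K=\lceil C_05^d\ln T\rceil,\qquad n_{i,j}=\big\lceil2K\,(28\,\varepsilon_{i-1}/\varepsilon_j)^d\big\rceil.$$

**Algorithm 1: Staggered Convex Elimination (SCE)**

1. Set $W_0=\mathcal X$ and choose any $\hat x_0\in\mathcal X$. Let each $L_j$ be an infinite sequence of independent uniform points of $\mathcal X$.
2. For $i=1,\dots,J$:
   - (a) For each $j\ge i$, delete the points of $L_j$ outside $W_{i-1}$. Keep only the first $n_{i,j}$ remaining points.
   - (b) Call $L_j$ *active* if $j=i$, or if $j>i$ and $h_{i,j}<1$. In one batch, evaluate every point of every active list $L_j$ at accuracy $h_{i,j}/4$.
   - (c) From each active list, delete every $x$ with $\hat f(x)>\min_{y\in L_j}\hat f(y)+\frac32h_{i,j}$.
   - (d) Let $\hat x_i$ minimize $\hat f$ over $L_i$. Set $P_i=\mathrm{conv}(L_i)$ and $W_i=\hat x_i+2(P_i-P_i)$.
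3. Pull $\hat x_J$ in all remaining rounds.

If an instruction here or below cannot be carried out, for example because a list is empty, the algorithm pulls an arbitrary point until the end.

The region $W_i$ may contain points with very large loss. Its role is to keep the lists short. The screening in step (c) is what controls the regret of each pull.

## 5 Theoretical Results

We first bound the regret of SCE and then make the bound polynomial in $d$. After that we prove the lower bound and give two settings in which the exponents match exactly.

### 5.1 Regret Upper Bound of SCE

For $R\ge1$, use the schedule

$$q=\frac{2d+1}{2d+2},\qquad\varepsilon_i=R^{\,q^i-1},\qquad h_{i,j}=\min\{1,\ \varepsilon_i^{d+1}\varepsilon_j^{-d}\}.\tag{2}$$

**Theorem 1.** Under Assumptions 1 and 2, SCE with schedule (2), $J=B-1$ and $R=T^{1/(2-q^{B-1})}$ uses at most $B$ batches and satisfies

$$\mathbb ER_T\le C\,140^dB^2\ln^2T\cdot T^{\frac1{2-q^{B-1}}}.$$

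For $B=\lceil(2d+2)\ln\ln T\rceil+1$, the last factor is at most $\sqrt{eT}$.

The proof rests on the following lemma, which holds for any schedule allowed in Section 4. It is proved in Appendix A.

**Lemma 1.** Let $J\le T$. With probability at least $1-C/T$, the following hold after every completed batch $i\le J$.

1. $\Delta(x)\le3h_{i,j}$ for all $j\ge i$ and $x\in L_j$.
2. $\Delta(\hat x_i)\le\varepsilon_i$ and $|\hat f(\hat x_i)-f^*|\le\varepsilon_i$.
3. $S(\varepsilon_i)\subset W_i$ and $\mathrm{vol}\,W_i\le28^d\,\mathrm{vol}\,S(\varepsilon_i)$.

*Proof of Theorem 1.* Work on the event of Lemma 1. Its complement contributes at most $C$ to the expected regret.

Suppose that $L_j$ is active in batch $i$. Then $h_{i,j}=\varepsilon_i^{d+1}\varepsilon_j^{-d}$. Every point of the list has gap at most $3h_{i-1,j}\le3\varepsilon_{i-1}^{d+1}\varepsilon_j^{-d}$. Hence the regret spent on this list in this batch is at most

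$$
n_{i,j}\cdot\frac{112\ln T}{h_{i,j}^2}\cdot3h_{i-1,j}
\le C\,140^d\ln^2T\cdot\frac{\varepsilon_{i-1}^d}{\varepsilon_j^d}\cdot\frac{\varepsilon_j^{2d}}{\varepsilon_i^{2d+2}}\cdot\frac{\varepsilon_{i-1}^{d+1}}{\varepsilon_j^d}.
$$

The powers of $\varepsilon_j$ cancel, and (2) gives $\varepsilon_{i-1}^{2d+1}/\varepsilon_i^{2d+2}=R$. Summing over $i$ and $j$, the regret of the first $J$ batches is at most

$$C\,140^dJ^2R\ln^2T.\tag{3}$$

The final batch costs at most $T\varepsilon_J=R$.

For the stated choice of $B$, we have $q^{B-1}\le1/\ln T$. The last claim follows because $\frac1{2-x}\le\frac12+\frac x2$ on $[0,1]$. ∎

### 5.2 Achieving Polynomial Dependence on the Dimension

**Theorem 2.** Under Assumptions 1 and 2, there is an algorithm with at most $(2d+5)\ln\ln T+Cd^2\ln(2d)$ batches such that

$$\mathbb ER_T\le Cd^9\sqrt T\,\ln^5T.$$

We stop SCE at resolution about $140^d/\sqrt T$ and remove the remaining factor with $O(d^2)$ steps of a centre-of-gravity method. Subgradients are estimated by finite differences at random points, an idea used by Lee, Sidford and Vempala (2018). We need a version that tolerates errors proportional to the gap, since bad points can only be evaluated coarsely.

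Let $\varepsilon_*=d^9/\sqrt T$. We assume $\varepsilon_*<1$, since otherwise the theorem is trivial. Define

$$\bar d=d+2,\quad\Psi=\ln\Big(1+\frac2{\varepsilon_*}\Big),\quad\kappa=\frac1{400\bar d^2},\quad\theta=\frac\kappa{8\sqrt d},$$

$$b=\frac1{20\sqrt d},\quad\eta=\frac{b\theta}{2d\Psi},\quad\Lambda=\frac{64\bar d\sqrt d}{\eta\kappa}\le Cd^{7.5}\ln T.$$

Fix a $\frac1{20\bar d}$-net $\mathcal V$ of the Euclidean unit sphere with $|\mathcal V|\le(1+40\bar d)^d$.

**One step.** A state $(W,\varepsilon,u,\hat x)$ consists of a convex body $W\subset\mathcal X$, a resolution $\varepsilon\le1$, a number $u$ and a point $\hat x$. It is *valid* if

$$S\big(\varepsilon_*/(160\bar d)\big)\subset W,\qquad|u-f^*|\le\varepsilon,\qquad\Delta(\hat x)\le\varepsilon.$$

A step is taken only when $\varepsilon>\varepsilon_*$. Use affine coordinates in which $W$ is isotropic. Draw $\lceil2\log_2T\rceil$ independent *probes* uniformly from $[-b,b]^d$. The *query points* are $y$ and $y\pm\eta e_i$, for all probes $y$ and all $i\le d$. Suppose that each query point has an estimate and a known error bar with

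$$|\hat f(x)-f(x)|\le w(x)\le(\Delta(x)+\varepsilon)/\Lambda.\tag{4}$$

For each probe $y$, form vectors $v^+$ and $v^-$ by

$$v_i^+=\frac{\hat f(y+\eta e_i)-\hat f(y)+w(y+\eta e_i)+w(y)}\eta,$$

$$v_i^-=\frac{\hat f(y)-\hat f(y-\eta e_i)-w(y-\eta e_i)-w(y)}\eta.$$

The probe is *accepted* if $\|v^+-v^-\|\le\kappa(\|v^+\|+\varepsilon)$. Take the first accepted probe and do one of the following.

- *Halve.* If $\|v^+\|\le\varepsilon/(8\bar d)$, replace $(\varepsilon,u,\hat x)$ by $(\varepsilon/2,\hat f(y),y)$.
- *Cut.* Otherwise, let $\nu\in\mathcal V$ be nearest to $v^+/\|v^+\|$, and replace $W$ by $\{x\in W:\langle\nu,x\rangle\le1/4\}$.

**Lemma 2.** Fix a valid state with $\varepsilon>\varepsilon_*$. With probability at least $1-T^{-2}$ over the probes, the following holds for all estimates satisfying (4). Some probe is accepted, the new state is valid, and a cut leaves at most $0.9$ of the volume.

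**Looking ahead.** A step changes the region in one of $A=|\mathcal V|+1$ ways, counting no change. The possible future regions therefore form a tree with branching factor $A$. Give every node its own independent probes in advance. Query points of different nodes are handled separately, even if they coincide. Let

$$g_k=\varepsilon_*\exp\big((3/2)^k-1\big),\qquad k_0=\min\{k:g_k\ge1\},\qquad D=\big\lceil\log_{3/2}(2\ln(2A))\big\rceil.$$

Number the batches of this stage $\tau=1,2,\dots$. The step at depth $s\ge0$ is taken at the end of batch $k_0+sD$. The *current node* is the node whose step is taken next.

In batch $\tau$, consider the current node and all its descendants. For such a node at depth $s$, let $k=k_0+sD-\tau$ be its remaining time. If $k<k_0$, put $\ell=\max\{\varepsilon,g_k\}$ and evaluate each of its unfrozen query points at accuracy $w(x)=\ell/\Lambda$. Then *freeze* those with $\hat f(x)>u+3\ell$. Here $\varepsilon$ and $u$ come from the state at the start of the batch. A frozen point keeps its last estimate and error bar.

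**Lemma 3.** Suppose that $\mathcal E$ holds and that all states so far are valid. Then (4) holds when the next step is taken, and each batch up to that step has regret at most $Cd\Lambda^2\varepsilon_*^{-1}\ln^2T$.

Both lemmas are proved in Appendix B.

*Proof of Theorem 2.* Let $R=\sqrt T/140^d$. If $R>1$, run the loop of SCE with schedule (2) and $J=\lceil(2d+2)\ln\ln T\rceil$. By (3), this costs at most $Cd^2\sqrt T\ln^4T$. Also $\varepsilon_J\le e/R$. Start the second stage from $(W_J\cap\mathcal X,\varepsilon_J,\hat f(\hat x_J),\hat x_J)$. If $R\le1$, start it directly from $(\mathcal X,1,0,\hat x_0)$.

In both cases, the initial resolution $\varepsilon_{\rm in}$ is at most $e\,140^d\varepsilon_*$. Take steps until $\varepsilon\le\varepsilon_*$, with a limit of $C_1d^2$ steps for a large absolute constant $C_1$. Then pull $\hat x$ until the end.

Suppose that $\varepsilon_{\rm in}>\varepsilon_*$, since otherwise no step is needed. By Lemma 1, the initial state is valid. Whether a node is reached, and the state on reaching it, are determined by the first stage and by the probes and evaluations of its ancestors. They are independent of the node's own probes. (For this statement, extend the run past time $T$.) Lemmas 2 and 3 therefore apply inductively. Since $d^2\le T$, the total failure probability is at most $C/T$.

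On the successful event there are at most $Cd$ halvings. By validity, Lemma 1 and (1), the number $N$ of cuts satisfies

$$0.9^{-N}\le\big(28\cdot160\,\bar d\,\varepsilon_{\rm in}/\varepsilon_*\big)^d.$$

Thus $N\le Cd^2$, and the limit on steps is not reached if $C_1$ is large enough.

We have $k_0\le3\ln\ln T+C$ and $D\le C\ln(2d)$. The number of batches is at most $J+k_0+C_1d^2D+1$, which is within the stated bound. The second stage has at most $Cd^2\ln T$ batches. By Lemma 3, each costs at most $Cd^7\sqrt T\ln^4T$. The final batch costs at most $T\varepsilon_*=d^9\sqrt T$. ∎

### 5.3 Lower Bound for Batched Algorithms

The lower bounds use $\mathcal X=[-1,1]^d$, standard Gaussian noise and $1$-Lipschitz losses satisfying Assumption 1. They apply to randomized algorithms with adaptive grids.

**Theorem 3.** Let $\gamma=\frac{d+1}{d+2}$. For every $B$-batch algorithm, there is an instance with

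$$\mathbb ER_T\ge\frac c{16^dB}\;T^{\frac1{2-\gamma^{B-1}}}.$$

We use the next lemma, proved in Appendix C. As in Gao et al. (2019), it handles adaptive grids by looking at the first batch that ends late.

**Lemma 4.** Let $a_0=1$ and $0<a_m\le a_{m-1}/128$ for $1\le m<n$. Let $T_1,\dots,T_n>0$ satisfy

$$\sum_{m=1}^{n-1}T_m\,(16a_m/a_{m-1})^d\,a_m^2\le\tfrac14.\tag{5}$$

There is a distribution over instances with the following property. For any $n$-batch algorithm with $t_n\ge T_n$, let $M=\min\{m:t_m\ge T_m\}$. With probability at least $3/8$, the point $x_{t_M}$ and at least half of $x_1,\dots,x_{t_M}$ have gap at least $a_{M-1}/256$.

*Proof of Theorem 3.* We first recall the two-point bound. Consider the losses $\frac12\pm\frac{x^{(1)}}{4\sqrt T}$, where $x^{(1)}$ is the first coordinate. The two laws of the interaction have relative entropy at most $1/8$, hence total variation distance at most $1/4$. Considering the sign of $\sum_tx_t^{(1)}$, or of $\hat x^{(1)}$, shows that in the worst case

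$$\mathbb ER_T\ge c\sqrt T\qquad\text{and}\qquad\mathbb E\Delta(\hat x)\ge c/\sqrt T.\tag{6}$$

Let $\lambda=T^{1/(2-\gamma^{B-1})}$, so that $\lambda^2=T\lambda^{\gamma^{B-1}}$. If $\lambda^{\gamma^{B-1}}<128^{d+1}$, then $\lambda\le12^{d+1}\sqrt T$ and (6) proves the theorem. Otherwise, take $n=B$ and

$$a_m=\lambda^{\gamma^m-1},\qquad T_m=\frac\lambda{4B\,16^d\,a_{m-1}}.$$

For $1\le m<B$, we have $a_m/a_{m-1}=\lambda^{-\gamma^m/(d+1)}\le1/128$. Condition (5) holds because $a_m^{d+2}/a_{m-1}^{d+1}=1/\lambda$. Also $T_B\le T$. By Lemma 4, with probability at least $3/8$,

$$R_T\ge\frac{T_Ma_{M-1}}{512}=\frac\lambda{2048\,B\,16^d}.$$

Averaging over the instances completes the proof. ∎

**Corollary 1.** Fix $d\ge1$ and $k\ge3$. Let $B^*(T)$ be the least number of batches that permits worst-case expected regret at most $\sqrt T\ln^kT$ on $[-1,1]^d$. For all sufficiently large $T$,

$$(d+1)\ln\ln T\ \le\ B^*(T)\ \le\ 2(d+1)\ln\ln T+2.$$

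*Proof.* The upper bound is Theorem 1. If $B<(d+1)\ln\ln T$, then $\gamma^{B-1}\ge(\ln T)^{-\alpha}$, where $\alpha=(d+1)\ln(1+\frac1{d+1})<1$. Since $\frac1{2-x}\ge\frac12+\frac x4$, Theorem 3 gives regret at least

$$c\,16^{-d}B^{-1}\sqrt T\exp\big(\tfrac14(\ln T)^{1-\alpha}\big).$$

This eventually exceeds $\sqrt T\ln^kT$. ∎

### 5.4 Exact Exponents for Simple Regret and for One Dimension

The difference between $q$ and $\gamma$ comes from screening. Screening is unnecessary if only the final recommendation counts. It is also unnecessary on an interval, where the hull of the survivors can be kept very close to the optimum. The next two results are proved in Appendix D.

**Theorem 4.** Let $\omega=\frac d{d+2}$. The minimax expected simple regret $r_{T,B}$ of $B$-batch algorithms on $[-1,1]^d$ satisfies

$$\frac c{12^d\sqrt B}\;T^{-\frac{1-\omega^B}2}\ \le\ r_{T,B}\ \le\ C\,12^d\sqrt B\,\ln T\cdot T^{-\frac{1-\omega^B}2}.$$

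The upper bound holds on every convex body.

**Theorem 5.** For $d=1$, there is a $B$-batch algorithm with $\mathbb ER_T\le CB\ln^2T\cdot T^{1/(2-(2/3)^{B-1})}$. This matches the exponent of Theorem 3.

### 5.5 Comparison with Finite-Armed and Lipschitz Bandits

Formally setting $d=0$ gives $q=\gamma=1/2$, and Theorems 1 and 3 both reduce to the finite-armed exponent $1/(2-2^{1-B})$. Corollary 1 shows that, for convex losses, the coefficient of $\ln\ln T$ must grow linearly with the dimension.

Batched Lipschitz algorithms have regret $\widetilde O(T^{(d_z+1)/(d_z+2)})$, where $d_z$ is the zooming dimension. Convexity does not make $d_z$ small. For example, a linear function of one coordinate on the cube has $d_z=d-1$. SCE depends only on the volume ratios in (1), so thin sublevel sets cause no extra cost.

## 6 Conclusion

We showed that the batch complexity of stochastic convex bandits is $\Theta(d\log\log T)$ as $T\to\infty$, with upper and lower bounds within a factor of two. The same asymptotic order suffices for regret polynomial in $d$. We also obtained exact exponents for simple regret in every dimension and for cumulative regret in dimension one.

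We have not determined the exact cumulative-regret exponent for a fixed number of batches when $d\ge2$. The factor $d^9$ is larger than that of the best fully sequential algorithms, and we do not claim polynomial running time.

## Appendix A: Proof of Lemma 1

Write $S_i=S(\varepsilon_i)$ and $Z_i=x^*+7(S_i-S_i)$. These sets are not random. We have $S_i\subset Z_i$, and Fact 1 gives $\mathrm{vol}\,Z_i\le28^d\,\mathrm{vol}\,S_i$.

Let the *core* $G_j$ consist of the first $K$ points of the original list $L_j$ that lie in $S_j$. They are independent and uniform in $S_j$. Consider three events.

**(E1)** $G_j$ contains a point of $S(\varepsilon_j/2)$.

By (1), this fails with probability at most $(1-2^{-d})^K\le T^{-3}$.

**(E2)** In every direction, the width of $G_j$ is at least half the width of $S_j$.

Fix a direction in which $S_j$ has width $w$. Each of the two caps of depth $w/4$ contains a copy of $S_j$ scaled by $1/4$ about a point that is extreme in that direction. Each cap therefore has relative volume at least $4^{-d}$. By Fact 2 and the choice of $K$, the core meets all such caps simultaneously, except with probability $T^{-3}$. This implies (E2).

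**(E3)** For $1\le i\le j$, the core $G_j$ is among the first $n_{i,j}$ points of the original list that lie in $Z_{i-1}$.

We have $S_j\subset Z_{i-1}$. By (1), a uniform point of $Z_{i-1}\cap\mathcal X$ lies in $S_j$ with probability at least $(\varepsilon_j/(28\varepsilon_{i-1}))^d$. Among $n_{i,j}$ such points, the expected number in $S_j$ is at least $2K$. By the Chernoff bound, there are fewer than $K$ with probability at most $e^{-K/4}\le T^{-3}$.

With probability at least $1-C/T$, these events hold for all $i\le j\le J$, and $\mathcal E$ holds too. On this event we prove by induction that, after batch $i$,

$$G_j\subset L_j\ \text{ for all }j\ge\max\{i,1\},\qquad S_i\subset W_i\subset Z_i.$$

This holds for $i=0$ because $W_0=S_0$. Assume it for $i-1$, and fix $j\ge i$.

*Step (a).* Since $G_j\subset S_j\subset W_{i-1}$, restriction to $W_{i-1}$ deletes no core point. The restricted list is a subsequence of the original points in $Z_{i-1}$. By (E3), truncation deletes no core point either.

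*Steps (b) and (c).* Let $h=h_{i,j}\ge\varepsilon_j$. If the list is inactive, then $h=1$ and claim 1 is trivial. Otherwise, (E1) and $\mathcal E$ show that the smallest estimate in the list lies in

$$[\,f^*-h/4,\ f^*+\varepsilon_j/2+h/4\,].\tag{7}$$

A core point has estimate at most $f^*+5h/4$, so it survives. Every survivor has gap at most $\varepsilon_j/2+h/4+3h/2+h/4\le3h$. This proves claim 1. Taking $j=i$ in (7) proves claim 2.

*Step (d).* The support function of $P-P$ is the width function of $P$. Since $G_i\subset P_i$, event (E2) gives $S_i-S_i\subset2(P_i-P_i)$. As $\hat x_i\in S_i$, it follows that $S_i\subset W_i$.

By claim 1 and convexity, $P_i\subset S(3\varepsilon_i)$. By (1), this set lies in $x^*+3(S_i-x^*)$. Hence $2(P_i-P_i)\subset6(S_i-S_i)$. Together with $\hat x_i\in x^*+(S_i-S_i)$, this gives $W_i\subset Z_i$. The induction is complete, and claim 3 follows. ∎

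## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* We work in isotropic coordinates. By Fact 3, $f$ is defined on the unit ball. It is convex with values in $[0,1]$, so it is $2$-Lipschitz on the ball of radius $1/2$. Every probe has norm at most $1/20$, and all query points lie in that ball.

For a probe $y$, let $\xi$ be a subgradient of $f$ at $y$, and set

$$\delta_i^+=\frac{f(y+\eta e_i)-f(y)}\eta,\qquad\delta_i^-=\frac{f(y)-f(y-\eta e_i)}\eta.$$

Convexity and (4) give $v_i^-\le\delta_i^-\le\xi_i\le\delta_i^+\le v_i^+$. Write $E=\|v^+-v^-\|$. Since $x^*\in W$,

$$\|v^+-\xi\|\le E,\qquad\Delta(y)\le\langle\xi,y-x^*\rangle\le\bar d\,\|\xi\|.\tag{8}$$

*Some probe is accepted.* Let $\psi(s)=\mathrm{sign}(s)\ln(1+|s|/\varepsilon_*)$. Call $y$ *regular* if $\psi(\delta_i^+)-\psi(\delta_i^-)\le\theta$ for every $i$.

Fix all coordinates of $y$ except $y_i=t$, and write $\phi(t)=\psi(\delta_i^+)$. Then $\psi(\delta_i^-)=\phi(t-\eta)$. The function $\phi$ is nondecreasing and $|\phi|\le\Psi$. Therefore

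$$\frac1{2b}\int_{-b}^b\big(\phi(t)-\phi(t-\eta)\big)\,dt=\frac1{2b}\Big(\int_{b-\eta}^b\phi-\int_{-b-\eta}^{-b}\phi\Big)\le\frac{\eta\Psi}b=\frac\theta{2d}.$$

By Markov's inequality and a union bound, a probe is regular with probability at least $1/2$. So some probe is regular except with probability $T^{-2}$.

Take a regular probe. For $s\in[\delta_i^-,\delta_i^+]$,

$$|s|+\varepsilon_*\le e^\theta(|\xi_i|+\varepsilon_*)\le2(|\xi_i|+\varepsilon_*).$$

Since $\psi'(s)=1/(|s|+\varepsilon_*)$, we obtain $\delta_i^+-\delta_i^-\le2\theta(|\xi_i|+\varepsilon_*)$. The same display and (8) show that each query point $x$ of this probe satisfies

$$\Delta(x)+\varepsilon\le\bar d\|\xi\|+2\eta(\|\xi\|+\varepsilon)+\varepsilon\le2\bar d(\|\xi\|+\varepsilon).$$

Let $\bar w$ be the largest error bar among these points. Then $v_i^+-v_i^-\le\delta_i^+-\delta_i^-+8\bar w/\eta$. By (4) and (8),

$$E\le\Big(2\theta\sqrt d+\frac{16\bar d\sqrt d}{\eta\Lambda}\Big)(\|\xi\|+\varepsilon)=\frac\kappa2(\|\xi\|+\varepsilon)\le\frac\kappa2(\|v^+\|+E+\varepsilon).$$

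Rearranging shows that the probe is accepted.

It remains to consider an arbitrary accepted probe, regular or not.

*Halving.* Here $\|\xi\|\le\varepsilon/(8\bar d)+2\kappa\varepsilon\le\varepsilon/(4\bar d)$. By (8), $\Delta(y)\le\varepsilon/4$. By (4), $|\hat f(y)-f^*|\le\varepsilon/2$. The new state is valid.

*Cutting.* Here $\varepsilon<8\bar d\|v^+\|$, so $E\le9\bar d\kappa\|v^+\|$. Consequently

$$\|\xi\|\ge\frac{\|v^+\|}2>\frac\varepsilon{16\bar d},\qquad\Big\|\nu-\frac\xi{\|\xi\|}\Big\|\le\frac1{20\bar d}+\frac{2E}{\|v^+\|}\le\frac1{10\bar d}.$$

Every removed point $x$ has $\|x\|\le\bar d$ and $\langle\nu,x\rangle>1/4$. Hence

$$\Delta(x)\ge\langle\xi,x-y\rangle\ge\Big(\frac14-\frac1{10}-\frac1{20}\Big)\|\xi\|>\frac{\varepsilon_*}{160\bar d}.$$

The new state is valid. By Fact 3, the removed fraction of the volume is at least $1/e-1/4>0.1$. ∎

*Proof of Lemma 3.* Consider a point evaluated at level $\ell\ge\varepsilon$. Both its estimation error and $|u-f^*|$ are at most $\ell$.

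If the point is frozen, then $\Delta(x)\ge\ell$. Its error bar is at most $\Delta(x)/\Lambda$, so (4) holds from then on. If it is not frozen, then $\Delta(x)\le5\ell$. A point that is evaluated with remaining time $k=0$ has $\ell=\varepsilon$, because $g_0=\varepsilon_*<\varepsilon$. So (4) holds for it as well.

Now consider a point evaluated with remaining time $k$. We claim that

$$\Delta(x)\le10\max\{\varepsilon,g_{k+1}\}.$$

For $k=k_0-1$, this holds because $g_{k_0}\ge1$. For smaller $k$, the point was evaluated and not frozen in the previous batch, when the resolution was at most $2\varepsilon$. This proves the claim. The evaluation therefore costs at most

$$70\Lambda^2\ln T\cdot\frac{\max\{\varepsilon,g_{k+1}\}}{\max\{\varepsilon,g_k\}^2}\le70\Lambda^2\ln T\cdot\frac{g_{k+1}}{g_k^2}=\frac{70e\,\Lambda^2\ln T}{\varepsilon_*}\exp\Big(-\frac{(3/2)^k}2\Big).$$

There are at most $A^l$ nodes $l$ levels below the current node, and each has $k\ge lD$. For $l\ge1$, the choice of $D$ gives

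$$(3/2)^{lD}\ge(2\ln(2A))^l\ge2l\ln(2A).$$

The exponential factor is thus at most $(2A)^{-l}$, and this also holds for $l=0$. Each node has at most $Cd\ln T$ query points. Summing $A^l(2A)^{-l}$ over $l\ge0$ proves the regret bound. ∎

## Appendix C: Proof of Lemma 4

In this appendix, all norms and balls refer to $\|\cdot\|_\infty$.

*Construction.* Let $r_m=2^ma_m$, so that $r_m\le r_{m-1}/64$. Set $z_0=0$. For $m=1,\dots,n$, draw $z_m$ uniformly from the ball of radius $r_{m-1}/8$ around $z_{m-1}$. Define

$$c_m=\frac14\sum_{i=1}^{m-1}a_i,\qquad\varphi_m(x)=c_m+2^{-m}\|x-z_m\|,\qquad f_m=\max_{1\le i\le m}\varphi_i.$$

The instance is $f=f_n$. It is convex and $\frac12$-Lipschitz. Since $\|z_m\|\le1/4$, it takes values in $[0,1]$ on the cube.

For $1\le m<n$, let $U_m$ be the ball of radius $r_m$ around $z_m$. These balls are nested. The triangle inequality gives

$$\varphi_{m+1}(x)-\varphi_m(x)\le\frac5{16}a_m-2^{-m-1}\|x-z_m\|.$$

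The right side is negative outside $U_m$. Summing over the levels from $m$ onward yields

$$0\le f-f_m\le a_m\mathbf 1_{U_m}.\tag{9}$$

For $i<n$, we have $\|z_n-z_i\|\le r_i/4$, so $\varphi_i(z_n)\le c_{i+1}\le c_n$. Hence $f^*=c_n$. For each $1\le m\le n$, we also have $c_n-c_m\le a_{m-1}/256$. Using $f\ge\varphi_m$, we obtain

$$\|x-z_m\|>\frac{r_{m-1}}{64}\quad\Longrightarrow\quad\Delta(x)\ge\frac{a_{m-1}}{128}-\frac{a_{m-1}}{256}=\frac{a_{m-1}}{256}.\tag{10}$$

*Change of measure.* Record the centres, the algorithm's random seed, the pulls of batches $1,\dots,M$, and the observations of batches $1,\dots,M-1$. Let $P$ be the law of this record. Let $Q$ be its law when the observations in batch $m$ have mean $f_m$ instead of $f$.

Under $Q$, condition on $z_1,\dots,z_{m-1}$, the seed, and the observations before batch $m$, on the event $M\ge m$. This determines $t_m$, the points $x_1,\dots,x_{t_m}$, and whether $M=m$. The centre $z_m$ is still uniform in its ball.

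For $m<n$, each of these points lies in $U_m$ with conditional probability at most $(8r_m/r_{m-1})^d=(16a_m/a_{m-1})^d$. The observations of batch $m$ are recorded only if $M>m$, in which case $t_m<T_m$. The chain rule, (9) and (5) give

$$\mathrm{KL}(Q\,\|\,P)\le\frac12\sum_{m=1}^{n-1}T_m(16a_m/a_{m-1})^da_m^2\le\frac18.$$

By Pinsker's inequality, the total variation distance is at most $1/4$.

Under the same conditioning, each point lies within $r_{m-1}/64$ of $z_m$ with probability at most $8^{-d}\le1/8$. By Markov's inequality, more than half of the points do so with probability at most $1/4$. Sum over the events $\{M=m\}$. With $Q$-probability at least $5/8$, the point $x_{t_M}$ and at least half of $x_1,\dots,x_{t_M}$ are farther than $r_{M-1}/64$ from $z_M$. This event has $P$-probability at least $3/8$, and (10) completes the proof. ∎

## Appendix D: Proofs of Theorems 4 and 5

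*Proof of Theorem 4.* For $N\ge1$, the sequence $s_m=N^{-(1-\omega^m)/2}$ satisfies $s_0=1$ and $s_{m-1}^d/s_m^{d+2}=N$.

For the upper bound, run the loop of SCE with $J=B$, $\varepsilon_i=s_i$, and $h_{i,j}=1$ for $i<j$. Only $L_i$ is active in batch $i$, so that batch has at most $C_2\,140^dN\ln^2T$ pulls for an absolute constant $C_2\ge1$. Choose

$$N=\frac T{C_2B\,140^d\ln^2T}.$$

If $N<1$, the claimed bound is trivial. Otherwise all $B$ batches fit within the horizon, and spare pulls can be added to the last one. By Lemma 1, $\mathbb E\Delta(\hat x_B)\le s_B+C/T$. The upper bound follows since $\sqrt{140}<12$.

For the lower bound, take $N=8B\,16^dT$. If $N^{\omega^B}<128^d$, then $T^{\omega^B/2}\le12^d$ and (6) suffices. Otherwise,

$$s_m/s_{m-1}=N^{-\omega^m/d}\le1/128\qquad(1\le m\le B).$$

Treat the recommendation as pull number $T+1$, made in an additional batch. Apply Lemma 4 with $n=B+1$, $a_m=s_m$ and $T_m=T+1$ for every $m$. Condition (5) holds, and $M=B+1$ always. So some instance has $\mathbb E\Delta(\hat x)\ge\frac38\cdot\frac{s_B}{256}$, which gives the claim. ∎

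*Proof of Theorem 5.* Let $R=T^{1/(2-(2/3)^{B-1})}$ and $\varepsilon_i=R^{(2/3)^i-1}\ge1/T$. Start with $I_0=\mathcal X$.

In batch $i<B$, identify $I_{i-1}$ with $[0,1]$. Set $\rho=\varepsilon_i/(5\varepsilon_{i-1})$ and $t=1/(2T^2)$. Form a grid from the points $t(1+\rho)^k<1/2$ with $k\ge0$, their mirror images about $1/2$, and $1/2$ itself. It has at most $C\rho^{-1}\ln T$ points. Consecutive grid points $y<y'$ satisfy $y'-y\le\rho\min\{y,1-y'\}$.

Evaluate the grid at accuracy $\varepsilon_i/4$. Let $I_i$ be the convex hull of the points whose estimate is within $5\varepsilon_i/2$ of the smallest. In batch $B$, pull any point of $I_{B-1}$.

We show by induction that, on $\mathcal E$,

$$\max_{I_i}\Delta\le5\varepsilon_i,\qquad\min_{I_i}\Delta\le i/T^2.$$

This is clear for $i=0$. Let $x$ be the best point of $I_{i-1}$, and put $x'=(1-2t)x+t\in[t,1-t]$. By convexity,

$$\Delta(x')\le\Delta(x)+2t\le i/T^2\le\varepsilon_i.$$

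Take consecutive grid points with $y\le x'\le y'$. Each is a convex combination of $x'$ and an endpoint of $I_{i-1}$, with weight at most $\rho$ on the endpoint. So each has gap at most $\varepsilon_i+5\rho\varepsilon_{i-1}=2\varepsilon_i$. Both survive, and hence $x'\in I_i$. Every survivor has gap at most $(2+\frac14+\frac52+\frac14)\varepsilon_i=5\varepsilon_i$, and convexity extends this bound to $I_i$.

Batch $i<B$ therefore costs at most $C\ln^2T\cdot\varepsilon_{i-1}^2/\varepsilon_i^3=CR\ln^2T$. The final batch costs at most $5T\varepsilon_{B-1}=5R$. The complement of $\mathcal E$ contributes at most $2/T$ to the expected regret. ∎
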